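# Private Equivariant Estimation under Hellinger Distance Differential Privacy: The Cost Is One Record

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum Hellinger distance estimators can be made to commute with changes of units, but their known private versions do not. We determine the smallest Hellinger privacy budget at which an exactly equivariant estimator exists. For $n$ records in $\mathbb R^d$, it is $2/n$ for location and $2/(n-1)$ for location and scale, with no assumption on accuracy. It is $2/(n-2m-1)$ if the location–scale estimator must also resist $m$ outliers. For the full affine group, standardizing by $d+1$ published records spends $2(d+1)/n$. We prove that the smallest budget is $(2+o(1))/n$ in every fixed dimension, which is the cost of publishing a single random record. Among power divergences, equivariance is possible exactly when $-1<\lambda<0$. We also show how to make an efficient private estimator equivariant, with breakdown point tending to $1/2$, at negligible extra cost.

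## 1 Introduction

Hospitals, statistical agencies and firms routinely publish estimates computed from confidential records. The same records may be stored in pounds or in kilograms, or after a linear change of variables, and one expects the published estimate to transform accordingly. This property, equivariance, is a standard requirement in robust statistics. It is also useful to a curator, because an equivariant procedure needs neither a starting value nor a prior range for the parameter.

Differential privacy (DP; Dwork et al., 2006) limits how much the law of a release can change when one record is replaced. Deng and Vidyashankar (2025) measure this change by the squared Hellinger distance (HDP) and, more generally, by the power divergence of index $\lambda$ (PDP). The indices $-1<\lambda<0$ are those not covered by Rényi or Kullback–Leibler privacy. Only these indices allow an event to be possible under one dataset and impossible under an adjacent one. The same authors construct private minimum Hellinger distance estimators (PMHDEs) and study their efficiency and breakdown point. One classical property is lost. With a suitable bandwidth the non-private estimator is equivariant (Beran, 1977; Tamura and Boos, 1986), whereas the PMHDE starts from a point chosen without the data.

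This paper asks how much Hellinger budget is needed to keep equivariance. We first show that equivariance alone forces events that almost perfectly distinguish adjacent datasets. This gives an operational role to the range $-1<\lambda<0$, since no other index admits an equivariant estimator. We then attain the lower bound exactly, for every sample size and dimension, in location and location–scale models.

Our main result concerns the affine group. The usual way to obtain affine equivariance is to use $d+1$ records as a coordinate frame (Chakraborty and Chaudhuri, 1996), and $d+1$ public records play a similar role in private Gaussian estimation (Bie et al., 2022). Fewer points do not determine a frame. Nevertheless, the budget for publishing one record is asymptotically enough. The reason is that in every large dataset, however irregular, most records carry a local ellipsoid that depends only weakly on each of the other records. In squared Hellinger distance this dependence is of second order.

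Earlier private estimators that adapt to unknown location and scale may refuse to answer (Dwork and Lei, 2009; Brown et al., 2021). Kamath et al. (2023) use a randomly shifted histogram and replace the refusal by a fallback that is not equivariant. Our lower bound shows that some such concession is necessary whenever $\delta<1/n$. Its proof adapts the Ramsey argument of Alon et al. (2019). That work and Bun et al. (2015) assume accuracy and take $\delta$ of order at most $n^{-2}$. A threshold at $\delta=1/n$ also appears in Gaucher et al. (2026), for attaining finite Mahalanobis error when $n\le d-2$. Chen and Cherapanamjeri (2023) study the statistical cost of affine equivariance without privacy. We know of no earlier determination of the budgets found here.

Section 2 gives the notation and the lower bound. Section 3 constructs the optimal estimators and treats efficiency, and Section 4 gives numerical values. Section 5 contains extensions, and all main proofs are in Section 6.

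## 2 Background, notations, and the privacy cost of equivariance

Let $n\ge d+1$. A dataset is $D=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, and two datasets are adjacent if they differ in one record. Points are in *general position* if every $d+1$ of them are affinely independent. For laws with densities $p,p'$ relative to a common measure, put
$$
D_{HD}(P,P')=\int(\sqrt p-\sqrt{p'})^2,\qquad
D_\lambda(P,P')=\frac{\int p^{\lambda+1}(p')^{-\lambda}-1}{\lambda(\lambda+1)},
$$
with the Kullback–Leibler limits at $\lambda=0,-1$. Thus $D_{-1/2}=2D_{HD}$.

A mechanism with output laws $P_D$ is $h$-HDP if $D_{HD}(P_D,P_{D'})\le h$ for all adjacent pairs. It is $(\lambda,\epsilon)$-PDP if $D_\lambda(P_D,P_{D'})\le\epsilon$ for all such pairs, and $(\epsilon,\delta)$-DP if always $P_D(A)\le e^\epsilon P_{D'}(A)+\delta$. The divergences are jointly convex and do not increase under post-processing. The adaptive composition of an $h_1$-HDP and an $h_2$-HDP mechanism is $(h_1+h_2)$-HDP (Deng and Vidyashankar, 2025, Theorem 10).

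Let $G$ be a closed group of affine bijections of $\mathbb R^d$, acting continuously on a locally compact separable metric space $\Theta$. The principal examples are the following.

| Model | Transformations | Action on $\Theta$ |
|---|---|---|
| Location | $x\mapsto x+c$ | $\mu\mapsto\mu+c$ |
| Location–scale | $x\mapsto aOx+c$, with $a>0$ and $O$ orthogonal | $(\mu,\sigma)\mapsto(aO\mu+c,a\sigma)$, $\sigma>0$ |
| Location–scatter | $x\mapsto Ax+c$, with $A$ invertible | $(\mu,V)\mapsto(A\mu+c,AVA^T)$, $V\succ0$ |

**Definition 1.** An *estimator* is a mechanism with values in $\Theta\cup\{\perp\}$ such that $P_D(\Theta)=1$ whenever $D$ is in general position. It is *equivariant* if $P_{gD}(gB)=P_D(B)$ for all $D$, all $g\in G$ and all Borel $B\subset\Theta$. Let $h_n^*$ be the infimum of the $h$ for which an equivariant $h$-HDP estimator exists.

The symbol $\perp$ is needed because a constant dataset has no positive equivariant scale. Privacy is required for all adjacent datasets, including degenerate ones.

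### 2.1 Distinguishing events

**Definition 2.** A mechanism *discloses at rate* $\rho$ if the following holds for every $\eta>0$. There is a finitely supported random pair $(D,D')$ of equal or adjacent datasets, and there are disjoint events $A,A'$, such that $Q=\mathbf EP_D$ and $Q'=\mathbf EP_{D'}$ satisfy
$$
Q(A),\,Q'(A')\ge\rho-\eta,\qquad Q(A'),\,Q'(A)\le\eta .
$$

Our first proposition lets us treat all the privacy notions together.

**Proposition 3.** *Let $\rho>0$.*

1. *If $\mathrm{TV}(P_D,P_{D'})\le\rho$ for all adjacent pairs, then the mechanism is $(0,\rho)$-DP, $2\rho$-HDP, and $(\lambda,\rho/|\lambda(\lambda+1)|)$-PDP for $-1<\lambda<0$.*
2. *If the mechanism discloses at rate $\rho$, then it satisfies neither HDP nor PDP at a level smaller than those in part 1. It is not $(\epsilon,\delta)$-DP for any $\epsilon<\infty$ and $\delta<\rho$. For $\lambda\notin(-1,0)$ it has no finite PDP level.*

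### 2.2 The lower bound

Call $g\in G$ *escaping* if every compact $K\subset\Theta$ meets $g^tK$ for only finitely many integers $t$.

**Theorem 4.** *Suppose that $G$ contains an escaping element that fixes $\ell\ge0$ affinely independent points. Then every equivariant estimator discloses at rate $1/(n-\ell)$. In particular, $h_n^*\ge 2/(n-\ell)$.*

In the three models, a translation, the map $x\mapsto2x$ and the map $\mathrm{diag}(2,1,\dots,1)$ give $\ell=0$, $1$ and $d$, respectively.

**Remark 5.**

1. Publishing a uniformly chosen record is equivariant, and its adjacent laws are within total variation $1/n$. Hence $h_n^*=2/n$ in the location model.
2. No equivariant estimator in these models satisfies pure, Rényi or concentrated DP. In particular, none can be assembled from a fixed number of globally calibrated Gaussian or Laplace releases.
3. Suppose we require only $P_D(\Theta)\ge\alpha$ in general position. The proof then gives the rate $\alpha/(n-\ell)$.

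## 3 Private equivariant estimation

In this section we show that Theorem 4 is exact for location and scale and asymptotically exact in general.

### 3.1 Location, scale, and robustness under contamination

**Definition 6.** An equivariant location–scale estimator *resists $m$ outliers* if both of the following hold as $t\to\infty$.

- **(R1)** $P_D(\|\hat\mu\|+\hat\sigma>t)\to0$, uniformly over datasets having $n-m$ records in the unit ball.
- **(R2)** $P_D(\hat\sigma<1/t)\to0$, uniformly over datasets having $n-m$ records at mutual distances at least one.

This strengthens a finite-sample breakdown point of at least $(m+1)/n$ (Donoho and Huber, 1983) by asking for uniformity in the clean records.

We use a random dyadic system, as in Nazarov et al. (2003). Take independently $U$ uniform on $[0,1)$, a uniform orthogonal matrix $O$, and $\omega_i$ uniform on $\{0,1\}^d$ for $i\in\mathbb Z$. Generation $j\in\mathbb Z$ consists of the cubes
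$$
2^UO\Big(2^j(z+[0,1)^d)+\sum_{i<j}2^i\omega_i\Big),\qquad z\in\mathbb Z^d.
$$
Each cube is the union of $2^d$ children. Write $c(B)$ for the number of records in $B$.

**Algorithm 1 (Location and scale).**

1. Set $N=n-2m-1$ and $\varphi(c)=\min\{(c-m-1)_+,N\}$, and draw the dyadic system.
2. Assign the weights
$$
W(Q)=\varphi(c(Q))-\sum_{Q'\text{ child of }Q}\varphi(c(Q')),\qquad W(\perp)=\sum_{y\in\mathbb R^d}\varphi(c(\{y\})).
$$
3. Select a cube, or $\perp$, with probabilities $W/N$. For a cube, return its center $\hat\mu$ and side length $\hat\sigma$.

**Theorem 7.** *Let $m\ge0$ and $n\ge2m+2$.*

1. *Algorithm 1 is an equivariant estimator that resists $m$ outliers. Its adjacent output laws are within total variation $1/(n-2m-1)$.*
2. *Every equivariant estimator that resists $m$ outliers discloses at rate $1/(n-2m-1)$.*

*Hence the smallest HDP level of such an estimator is $2/(n-2m-1)$. Without the robustness requirement, $h_n^*=2/(n-1)$.*

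By Proposition 3, the same algorithm is optimal for every $\lambda\in(-1,0)$ and has the smallest possible $\delta$ for every finite $\epsilon$.

### 3.2 Affine equivariance

For $d+1$ points, let $[y_0,\dots,y_d]$ be the determinant with columns $(1,y_i)$. Suppose that $x$ and $Y=(a_1,\dots,a_d,b_1,\dots,b_d)$ are together in general position. Define the affine functions
$$
H_k^Y(y)=[a_1,\dots,a_k,\,y,\,b_{k+1},\dots,b_d],\qquad 0\le k\le d,
$$
and the matrix
$$
F(x,Y)=\Big(\sum_{k=0}^d\frac{\nabla H_k^Y(\nabla H_k^Y)^T}{H_k^Y(x)^2}\Big)^{-1}.
$$
This is the Dikin ellipsoid at $x$ of the hyperplanes $H_k^Y=0$. With $a_{d+1}=x$, we have $H_k^Y(a_j)=0$ for $j\le k$ and $H_k^Y(a_{k+1})\ne0$. So the $H_k^Y$ form a basis of the affine functions, and the inverse exists. Under $x\mapsto Ax+c$, the matrix $F$ becomes $AFA^T$.

For positive definite $V$, let $B_r(V)=\{V':V/r\preceq V'\preceq rV\}$. Let $\nu$ be the invariant measure $(\det V)^{-(d+1)/2}dV$, rescaled so that $\nu(B_4(V))=1$. Norms of functions are taken in $L_2(\nu)$. Set
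$$
\eta=n^{-1/(12d+3)},\qquad \gamma=c_d\,\eta^{4d},
$$
where $c_d\in(0,1)$ is given by Lemma 6.4.

**Algorithm 2 (Location and scatter).**

1. For each $i$, compute $s_i(V)=\mathbf P_Y\{V\in B_4(F(x_i,Y))\}$, where $Y$ consists of $2d$ records drawn uniformly with replacement. The event is taken to fail if $(x_i,Y)$ is not in general position.
2. Set $\psi_i=(s_i-\gamma)_+$ and $f_i=\psi_i/\max\{\|\psi_i\|,\gamma\}$.
3. Set $T=n^{-1}\sum_{i=1}^n\|f_i\|^2$, $\ f_0=\sqrt n\,(1-\eta-T)_+/\eta$, and $Z=f_0^2+nT$.
4. Draw from the law that has mass $f_0^2/Z$ at $\perp$ and density $f_i(V)^2/Z$ at $(i,V)$. Return $\perp$ or $(x_i,V)$ accordingly.

Steps 1 and 2 keep only the ellipsoids on which many subsamples agree. This device comes from subsample-and-aggregate (Nissim et al., 2007) and thresholded histograms (Korolova et al., 2009). The difficulty is to prove that the agreement occurs on *every* dataset in general position.

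**Theorem 8.** *For every $d$ there are constants $n_d$ and $C_d$ such that the following hold for $n\ge n_d$.*

1. *Algorithm 2 is an affine equivariant estimator of location and scatter.*
2. *It is $h$-HDP with $h=\frac2n\big(1+C_d\,n^{-1/(12d+3)}\big)$. For each fixed $\epsilon>0$ it is also $(\epsilon,(1+o(1))/n)$-DP.*
3. *If the records are i.i.d. with a Lebesgue density, its output converges in law to a probability distribution on $\Theta$.*

**Corollary 9.** *For every closed affine group $G$ that contains an escaping element, $\lim_{n\to\infty}nh_n^*=2$.*

For example, the corollary covers linear regression with $p$ coefficients, where publishing a random exact fit spends $2p/n$.

### 3.3 Efficiency of equivariant estimators

Now let $d=1$, and let the records be i.i.d. with density $\sigma^{-1}f((x-\mu)/\sigma)$. Say that a sequence of $\Theta$-valued mechanisms $A_n$ has influence function $\xi:\mathbb R\to\mathbb R^2$ if, at every $\theta=(\mu,\sigma)$,
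$$
\sqrt n\,(A_n-\theta)=\frac{\sigma}{\sqrt n}\sum_{i=1}^n\xi\Big(\frac{X_i-\mu}{\sigma}\Big)+o_P(1). \tag{1}
$$

**Theorem 10.** *Let $A_n$ be $h_n$-HDP with influence function $\xi$, and suppose $nh_n\to\infty$. Then there are estimators with the same influence function that are equivariant under increasing affine maps, resist $n/2-o(n)$ outliers, and are $(1+o(1))h_n$-HDP.*

**Remark 11.**

1. The construction runs $A_n$ on data standardized by Algorithm 1. The proofs of equivariance and of (1) do not use privacy, so they apply to a PMHDE whenever it satisfies (1). The privacy conclusion requires an unrestricted guarantee for $A_n$.
2. In the normal model, clip the records to $[-\log n,\log n]$ and release the first two moments by the Gaussian mechanism. The noise has order $\log^2n/(n\sqrt{h_n})$. This gives an efficient $A_n$ whenever $nh_n/\log^4n\to\infty$.

## 4 Numerical illustration

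The table lists the largest number of outliers that an equivariant $h$-HDP location–scale estimator can resist. By Theorem 7 this is $\lfloor(n-1-2/h)/2\rfloor$. A dash means that no equivariant estimator exists.

| $n$ | $h=0.6$ | $h=0.2$ | $h=0.02$ | $h=0.005$ | $h=0.002$ |
|---|---|---|---|---|---|
| 50 | 22 | 19 | – | – | – |
| 200 | 97 | 94 | 49 | – | – |
| 1000 | 497 | 494 | 449 | 299 | – |

The first two budgets are those used by Deng and Vidyashankar (2025). At these levels, equivariance is compatible with nearly maximal breakdown.

## 5 Extensions and concluding remarks

A curator who wants exact equivariance and an answer on all data in general position must accept distinguishing events of probability $1/n$. Asymptotically, nothing more is needed. The datasets that force these events have records of very different magnitudes, and estimators that may refuse to answer can avoid them.

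The method also applies to the Cauchy family, on whose parameter $\mu+i\sigma$ the Möbius group acts (McCullagh, 1996). Given $n\ge3$ distinct records on the projective line, release a uniform point of the ideal hyperbolic polygon that they span. This polygon has area $(n-2)\pi$ and contains the polygon spanned by any $n-1$ of the records. Adjacent laws are therefore within total variation $1/(n-2)$. The proof of Theorem 4, with $x\mapsto2x$ fixing $0$ and $\infty$, shows that this is optimal.

The constants in Theorem 8 come from Ramsey's theorem and are very large, so Algorithm 2 is not proposed for practical use. For location and scatter with $d\ge2$, we have not determined $h_n^*$ at finite $n$, or the additional cost of robustness.

## 6 Proofs

### 6.1 Proof of Proposition 3

For $-1<\lambda<0$ we have $\int p^{\lambda+1}(p')^{-\lambda}\ge\int\min(p,p')\ge1-\rho$. This gives part 1.

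For part 2, each privacy inequality passes to the mixtures $Q,Q'$ by convexity. Approximate DP gives $\rho-\eta\le e^\epsilon\eta+\delta$. For $-1<\lambda<0$, the partition into $A$, $A'$ and their complement gives
$$
|\lambda(\lambda+1)|\,D_\lambda(Q,Q')\ge1-\eta^{-\lambda}-\eta^{\lambda+1}-(1-\rho+\eta).
$$
For $\lambda>0$, the cell $A$ contributes at least $(\rho-\eta)^{\lambda+1}\eta^{-\lambda}$ to the integral. For $\lambda=0$, the divergence is at least $(\rho-\eta)\log(1/\eta)-\log2$. Let $\eta\to0$ in each case. The identity $D_\lambda(P,P')=D_{-1-\lambda}(P',P)$ covers $\lambda\le-1$. ∎

### 6.2 Proof of Theorem 4

Fix $n-r$ records. For $1\le j\le r$ and $s\in\mathbb N$, let $\pi_{j,s}$ be a finitely supported law on $\mathbb R^d$. For $\mathbf s=(s_1<\dots<s_r)$, let $Q_{\mathbf s}$ be the output law when the remaining records are drawn independently from $\pi_{1,s_1},\dots,\pi_{r,s_r}$.

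**Lemma 6.1.** *Let $K_1\subset K_2\subset\cdots$ be events, and let $0\le j_0<j_1\le r$. Suppose that, for all $\mathbf s$ and $t$,*
$$
Q_{\mathbf s}(K_t)\le1/t\ \text{ if } t<s_{j_0+1},\qquad
Q_{\mathbf s}(K_t)\ge\alpha-1/t\ \text{ if } t>s_{j_1}. \tag{2}
$$
*Then the mechanism discloses at rate $\alpha/(j_1-j_0)$.*

**Proof.** Fix $\eta>0$. Color each set $\mathbf u=\{u_0<\dots<u_r\}$ by the vector
$$
\big(\lfloor Q_{\mathbf u\setminus\{u_j\}}(K_{u_j})/\eta\rfloor\big)_{j=0}^r.
$$
Ramsey's theorem gives an infinite monochromatic set $S$ of integers larger than $1/\eta$. So there are numbers $p_0,\dots,p_r$ such that
$$
p_j\le Q_{\mathbf s}(K_t)<p_j+\eta
$$
whenever $\mathbf s\subset S$ and $t\in S\setminus\mathbf s$ exceeds exactly $j$ entries of $\mathbf s$.

By (2), $p_{j_0}\le\eta$ and $p_{j_1}\ge\alpha-2\eta$. Hence $p_j-p_{j-1}\ge(\alpha-3\eta)/(j_1-j_0)$ for some $j$. Choose elements of $S$ in the order
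$$
s_1<\dots<s_{j-1}<t_1<u<t_2<u'<t_3<s_{j+1}<\dots<s_r.
$$
Let $Q$ and $Q'$ correspond to $s_j=u$ and $s_j=u'$. The two random datasets can be coupled to agree outside record $j$.

Put $A=K_{t_2}\setminus K_{t_1}$ and $A'=K_{t_3}\setminus K_{t_2}$. Then $Q(A)$ and $Q'(A')$ are at least $p_j-p_{j-1}-\eta$, while $Q(A')$ and $Q'(A)$ are at most $\eta$. Since $\eta$ is arbitrary, the lemma follows. ∎

We now turn to the theorem, assuming only that $P_D(\Theta)\ge\alpha$ in general position. Let the escaping element $g$ fix $w_1,\dots,w_\ell$, and put $r=n-\ell$. For $v\in\mathbb Z^r$ set
$$
D(v)=(g^{v_1}z_1,\dots,g^{v_r}z_r,w_1,\dots,w_\ell).
$$
For almost every $(z_1,\dots,z_r)$, these countably many datasets are all in general position. Fix such a choice, and note that $gD(v)=D(v+\mathbf 1)$.

Let $\pi_{j,s}$ be the law of $g^{v_j}z_j$ with $v_j$ uniform on $\{1,\dots,L_s\}$. Starting from $L_0=1$ and $K_0=\emptyset$, make the following choices for $t=1,2,\dots$.

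1. Choose a compact $K_t\supset K_{t-1}$ with $P_{D(v)}(K_t)\ge\alpha-1/t$ for all $v\in\{1,\dots,L_{t-1}\}^r$.
2. Choose integers $0<e_1<\dots<e_{2t}$ for which the sets $g^{-e_i}K_t$ are disjoint. This is possible because $g$ is escaping.
3. Choose an integer $L_t\ge\max\{L_{t-1},\,2tre_{2t}\}$.

The first choice gives the second inequality in (2) with $j_1=r$. If $t<s_1$, the laws of $v$ and $v+e_i\mathbf 1$ are within total variation $re_i/L_t\le1/(2t)$. Equivariance therefore gives
$$
Q_{\mathbf s}(g^{-e_i}K_t)=\mathbf E\,P_{D(v+e_i\mathbf 1)}(K_t)\ge Q_{\mathbf s}(K_t)-\frac1{2t}.
$$
Summing over the $2t$ disjoint sets yields $Q_{\mathbf s}(K_t)\le1/t$. Thus Lemma 6.1 applies with $j_0=0$. ∎

### 6.3 Proof of Theorem 7

**Lemma 6.2.** *For any $n\ge2m+1$, the weights in Algorithm 1 are nonnegative and almost surely sum to $N=n-2m-1$. Inserting a record, with $m$ fixed, decreases no weight.*

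**Proof.** Put $k=m+1$ and fix a cube $Q$. Let $c_1,\dots,c_{2^d}$ be the counts of its children, and let $c_0=n+1-c(Q)$. Then $\sum_{i\ge0}c_i=N+2k$ and $\varphi(c(Q))=N-\varphi(c_0)$. Hence $W(Q)=N-\sum_{i\ge0}\varphi(c_i)$. We claim that
$$
W(Q)=\Big(\sum_{i\ge0}\min(c_i,k)-2k\Big)_+. \tag{3}
$$

If some $c_i>N+k$, the other counts total less than $k$, and both sides vanish. Otherwise $\varphi(c_i)=c_i-\min(c_i,k)$ for all $i$, so $W(Q)=\sum_i\min(c_i,k)-2k$. If every $c_i<k$, this equals $N$. If some $c_i\ge k$, it is nonnegative because the other counts total at least $k$. This proves (3).

An insertion increases one $c_i$ and leaves the others unchanged, so (3) is monotone. The weight $W(\perp)$ is monotone by its definition.

Finally, consider the sum of $\varphi(c(Q))$ over one generation. It equals $W(\perp)$ for all fine enough generations. It equals $N$ for all coarse enough generations, since almost surely some cube contains the whole dataset. The weights therefore telescope to a total of $N$. ∎

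**Privacy.** Let $D,D'$ be adjacent and use the same dyadic system for both. By Lemma 6.2, both weight functions dominate that of the $n-1$ common records, whose total is $N-1$. The output laws are therefore within total variation $1/N$. Also, $W(\perp)=0$ unless $m+2$ records coincide.

**Equivariance.** Given $U$ and $O$, each generation is a uniformly translated tiling, and it determines all finer generations. So the law of the system is translation invariant. It is orthogonally invariant because $O$ is uniform, and dilation invariant because $U$ is uniform modulo one. The weights depend only on the counts.

**Resistance.** A selected cube contains at least $m+2$ records. In the situation of (R2), two of them are at distance at least one, so $\hat\sigma\ge d^{-1/2}$.

If a cube $Q_0$ contains $n-m$ records, then $\varphi(c(Q_0))=N$. Telescoping inside $Q_0$ shows that every cube of positive weight lies in $Q_0$. In the generation whose side is in $(t/2,t]$, the unit ball lies in one cube with probability at least $1-4d/t$. In the situation of (R1), it follows that
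$$
P_D\big(\hat\sigma>t\ \text{ or }\ \|\hat\mu\|>t\sqrt d\big)\le4d/t. \tag{4}
$$

**Lower bound.** Fix one record at the origin and let $r=n-1$. Let $\pi_{j,s}$ be the point mass at $2^{L_s}z_j$, where the $L_s$ are integers and the $z_j$ are generic with $1\le\|z_j\|\le2$. Let $K_t=\{\hat\sigma\le R_t\}$. Starting from $L_0=R_0=0$, choose $R_t$ and $L_t$ alternately.

If $t>s_{n-m-1}$, then $n-m$ records lie within $2^{L_{t-1}+1}$ of the origin. By (R1) and scaling, a large $R_t>R_{t-1}$ ensures $Q_{\mathbf s}(K_t)\ge1-1/t$.

Require $L_t\ge L_{t-1}+2$ for all $t$. If $t<s_{m+1}$, then the origin and records $m+1,\dots,n-1$ are at mutual distances at least $2^{L_t}$. By (R2) and scaling, a large $L_t$ ensures $Q_{\mathbf s}(K_t)\le1/t$.

Lemma 6.1, with $j_0=m$ and $j_1=n-m-1$, now proves part 2. The final assertions follow from Proposition 3, the case $m=0$ of part 1, and Theorem 4. ∎

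### 6.4 Proof of Theorem 8

The proof rests on a geometric lemma. Its first step is a version of Pór's (2018) theorem on rapidly increasing vector sequences, which we prove for completeness.

**Lemma 6.3.** *There is $N_d\ge8d$ such that any $N_d$ points in general position contain $4d+1$ distinct points $(x,Y,Y')$ with $F(x,Y')\in B_2(F(x,Y))$.*

**Proof.** Order the points arbitrarily, and let $q$ be a large integer depending on $d$.

*Step 1.* We find points $y_1,\dots,y_{4d+1}$ and a basis $\phi_0,\dots,\phi_d$ of the affine functions, nonzero at these points, such that
$$
\Big|\frac{\phi_k}{\phi_{k-1}}(y_{i'})\Big|\ge q\,\Big|\frac{\phi_k}{\phi_{k-1}}(y_i)\Big|\qquad(i<i',\ 1\le k\le d). \tag{5}
$$

Take an increasing tuple $(w_1,\dots,w_{d+3})$ and $1\le k\le d$. Write $(a,y,y',b)=(w_k,\dots,w_{k+3})$, and set
$$
\langle u,v\rangle=[w_1,\dots,w_{k-1},u,v,w_{k+4},\dots,w_{d+3}],\qquad
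\chi_k=\Big|\frac{\langle a,y'\rangle\langle y,b\rangle}{\langle a,y\rangle\langle y',b\rangle}\Big|.
$$
Color the tuple by the set $\{k:\chi_k\ge q\}$. For large $N_d$, the finite Ramsey theorem gives a monochromatic set $S$ of $(2q+3)^2+6d$ points.

We claim that its color contains every $k$. Fix the first $k-1$ and the last $d-k$ points of $S$ as the outer entries of the bracket. The bracket then factors through a two-dimensional quotient of $\mathbb R^{d+1}$. On the remaining points it can therefore be written as
$$
\langle u,v\rangle=\beta(u)\beta(v)\{\tau(v)-\tau(u)\}.
$$
By general position, $\beta$ is nonzero and the numbers $\tau(u)$ are distinct.

The Erdős–Szekeres theorem gives $2q+4$ of these points along which $\tau$ is monotone. The shortest of the $2q+3$ gaps has at least $q+1$ gaps on one side. So we can choose $a,y,y',b$ with this shortest gap as one of the two outer intervals and with $q$ gaps between $y$ and $y'$. Then
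$$
\chi_k=\Big(1+\frac{\tau(y')-\tau(y)}{\tau(y)-\tau(a)}\Big)\Big(1+\frac{\tau(y')-\tau(y)}{\tau(b)-\tau(y')}\Big)\ge q,
$$
which proves the claim.

Let $Y_0=(a_1,\dots,a_d,b_1,\dots,b_d)$ list the first $d$ and the last $d$ points of $S$. Put $\phi_k=H_k^{Y_0}$, and take the $y_i$ in order from the other points of $S$. Inequality (5) is exactly $\chi_k\ge q$ for the tuple $(a_1,\dots,a_k,y_i,y_{i'},b_k,\dots,b_d)$.

*Step 2.* Put $x=y_{2d+1}$ and rescale so that every $\phi_j(x)=1$. Let $Y$ list, in order, any $d$ of the $y_i$ before $x$ and any $d$ after $x$. Write
$$
H_k^Y/H_k^Y(x)=\sum_jC_{kj}\phi_j.
$$
Fix $k$, and let $z_0,\dots,z_d$ be the points appearing in the determinant $H_k^Y(x)$. They are in increasing order, and $z_k=x$. Cramer's rule gives
$$
C_{kj}=\frac{\sum_{\pi:\,\pi(k)=j}t_\pi}{\sum_\pi t_\pi},\qquad
t_\pi=\operatorname{sgn}(\pi)\prod_{i=0}^d\phi_{\pi(i)}(z_i).
$$

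By (5), swapping an inverted pair of $\pi$ multiplies $|t_\pi|$ by at least $q$. Thus $|t_\pi|\le|t_{\rm id}|/q$ for $\pi\ne{\rm id}$, and $C$ tends to the identity uniformly as $q\to\infty$. Choose $q$ so that $\frac34\|w\|^2\le\|Cw\|^2\le\frac32\|w\|^2$ for all $w$.

Now $v^TF(x,Y)^{-1}v=\|Cw\|^2$, where the vector $w=(\nabla\phi_j\cdot v)_j$ does not depend on $Y$. Any two disjoint choices $Y,Y'$ therefore have the required property. ∎

The next lemma passes from one good record to almost all records.

**Lemma 6.4.** *There is $c_d\in(0,1)$ with the following property. If $D$ is in general position and $\eta n\ge N_d$, then $\|f_i\|=1$ for all but at most $\eta n$ indices.*

**Proof.** Let $v_d=\nu(B_2(V))\in(0,1]$, and define $c_d$ by $2c_d=v_d\,2^{-4d}N_d^{-4d-1}$. Call an ordered tuple $(x,Y,Y')$ *good* if it has the property in Lemma 6.3.

Let $I$ be any set of at least $\eta n$ records. Each $N_d$-subset of $I$ contains a good tuple. By averaging, a fraction at least $N_d^{-4d-1}$ of the ordered tuples of distinct records of $I$ are good. There are at least $|I|(|I|/2)^{4d}$ tuples of distinct records. So some $x_i\in I$ is the first entry of at least $N_d^{-4d-1}(\eta n/2)^{4d}$ good tuples.

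For a good tuple, both $B_4(F(x_i,Y))$ and $B_4(F(x_i,Y'))$ contain $B_2(F(x_i,Y))$. Expanding $s_i^2$ with independent copies $Y,Y'$ gives
$$
\int s_i^2\,d\nu\ge v_dN_d^{-4d-1}(\eta/2)^{4d}=2\gamma.
$$
Since $I$ was arbitrary, fewer than $\eta n$ indices have $\int s_i^2d\nu<2\gamma$.

For any other index, use $0\le s_i\le1$ and $\int s_i\,d\nu\le1$ to obtain
$$
2\gamma\le\int s_i(\psi_i+\gamma)\,d\nu\le\|\psi_i\|+\gamma.
$$
Hence $\|\psi_i\|\ge\gamma$ and $\|f_i\|=1$. ∎

We now prove the theorem. Choose $n_d$ so that $\eta\le1/4$ and $\eta n\ge N_d$ for $n\ge n_d$. Implied constants depend only on $d$.

**Part 1.** If $T<1-2\eta$, then $f_0^2\ge n$. So on every dataset
$$
Z\ge(1-2\eta)n. \tag{6}
$$
In general position, Lemma 6.4 gives $T\ge1-\eta$, so $f_0=0$. Equivariance follows from that of $F$ and the invariance of $\nu$.

**Part 2.** Let $D,D'$ differ in record $j$, and mark quantities for $D'$ with a prime. For $i\ne j$ we have $|s_i-s_i'|\le2d/n$ pointwise, because $Y$ uses record $j$ with probability at most $2d/n$. By Markov's inequality, $\psi_i$ and $\psi_i'$ each vanish outside a set of measure $1/\gamma$. Also, $f_i$ is the projection of $\psi_i/\gamma$ onto the unit ball, and this projection is a contraction. Therefore
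$$
\|f_i-f_i'\|\le\kappa/n\quad(1\le i\le n,\ i\ne j),\qquad \kappa=\sqrt8\,d\,\gamma^{-3/2}\ge1.
$$
It follows that $|T-T'|\le(1+2\kappa)/n$ and $|f_0-f_0'|^2\le9\kappa^2/(n\eta^2)$.

Let $\Psi$ be the vector formed by $f_0$ and the $f_i$ with $i\ne j$, in the Hilbert direct sum. By the choice of $\eta$,
$$
\|\Psi-\Psi'\|^2\le\frac{10\kappa^2}{n\eta^2}=O(\eta).
$$
We have $0\le\sqrt Z-\|\Psi\|\le Z^{-1/2}$, and likewise for $D'$. Hence $|\sqrt Z-\sqrt{Z'}|=O(\sqrt\eta)$. Using (6),
$$
\Big\|\frac{\Psi}{\sqrt Z}-\frac{\Psi'}{\sqrt{Z'}}\Big\|^2
\le\frac{\big(\|\Psi-\Psi'\|+|\sqrt Z-\sqrt{Z'}|\big)^2}{Z}=O(\eta/n). \tag{7}
$$

Give the two versions of record $j$ distinct labels $j$ and $j'$. The release is then the same function of the draw in Step 4 under both datasets, so it suffices to compare the laws of that draw. By (7), the common labels and $\perp$ contribute $O(\eta/n)$ to $D_{HD}$. The labels $j$ and $j'$ contribute at most $1/Z+1/Z'$. By (6), the total is at most $(2/n)(1+O(\eta))$.

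For approximate DP, apply on the common part the inequality
$$
p\le e^\epsilon p'+\frac{(\sqrt p-\sqrt{p'})^2}{1-e^{-\epsilon}}.
$$
This gives $\delta\le1/Z+O(\eta/n)/(1-e^{-\epsilon})$.

**Part 3.** Let $P$ be the sampling law. Define $\bar s_x$ as in Step 1, with $x$ in place of $x_i$ and $Y\sim P^{2d}$. Then $\int\bar s_x\,d\nu=1$, so $0<\|\bar s_x\|\le1$.

The function $s_1$ is an average of indicators of norm at most one. Two index tuples whose $4d$ entries are distinct and different from $1$ give terms that are independent given $X_1$, with mean $\bar s_{X_1}$. All other pairs of tuples form a fraction $O(1/n)$. Hence $\mathbf E\|s_1-\bar s_{X_1}\|^2=O(1/n)$.

Also $\|s_1-\psi_1\|^2\le\gamma\to0$. Thus $f_1\to\bar s_{X_1}/\|\bar s_{X_1}\|$ in $L_2(\nu)$, in probability, while $1-\eta\le Z/n\le1$. By exchangeability, the output law converges to the probability measure $P(dx)\,\bar s_x(V)^2\|\bar s_x\|^{-2}\nu(dV)$. ∎

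### 6.5 Proof of Corollary 9

Theorem 4 gives $nh_n^*\ge2$. For the converse, take the output $(\mu,V)$ of Algorithm 2 and an independent uniform orthogonal matrix $O$. Form the affine map $\hat g(x)=\mu+V^{1/2}Ox$. Since $(AVA^T)^{1/2}O$ has the law of $AV^{1/2}O$, replacing $D$ by $gD$ replaces $\hat g$ by $g\hat g$ in law.

A closed subgroup of a second countable locally compact group admits a Borel choice of coset representatives (Mackey, 1952). Let $R(\hat g)$ be the representative of $G\hat g$, and fix $\theta_0\in\Theta$. Then $\hat gR(\hat g)^{-1}\in G$, and $(\hat gR(\hat g)^{-1})\theta_0$ is equivariant under $G$. It is a post-processing of Algorithm 2, so Theorem 8 gives $\limsup nh_n^*\le2$. ∎

### 6.6 Proof of Theorem 10

Project $A_n$ onto $[-n,n]\times[1/n,n]$. This affects neither privacy nor (1). Choose $m_n$ so that $N=n-2m_n-1\sim\sqrt{n/h_n}$. Then $N=o(n)$ and $2/N=o(h_n)$.

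Identify $(\mu,\sigma)$ with the map $x\mapsto\mu+\sigma x$. Let $\hat g$ be the output of Algorithm 1, and return $\hat gA_n(\hat g^{-1}D)$, or $\perp$ if $\hat g=\perp$. This estimator is equivariant, and by composition it is $(h_n+2/N)$-HDP. It inherits (R1) and (R2) because $A_n$ has compact range.

It remains to prove (1). With probability tending to one, a fixed bounded interval contains $n-m_n$ records, and no interval of some fixed small length contains $m_n+2$ records. A selected cube contains at least $m_n+2$ records. Together with (4), this shows that $\hat g$ is tight in $\Theta$.

The expected number of dyadic intervals whose center and length lie in a set $B$ is
$$
\Lambda(B)=\frac1{\log2}\int_B\sigma^{-2}\,d\mu\,d\sigma.
$$
Hence $\mathbf P(\hat g\in B\mid D)\le\Lambda(B)$ for every $D$.

For fixed $g$ and $c>0$, let $E_n(g)$ be the event that the remainder in (1) for $gA_n(g^{-1}D)$ exceeds $c$ in norm. Applying (1) at $g^{-1}\theta$ shows that $\mathbf P(E_n(g))\to0$. For compact $K\subset\Theta$, Fubini's theorem and dominated convergence give
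$$
\mathbf P\{E_n(\hat g),\ \hat g\in K\}\le\int_K\mathbf P(E_n(g))\,\Lambda(dg)\to0.
$$
Tightness of $\hat g$ completes the proof. ∎
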